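# How the Connectedness of the Design Affects the Recovery of Bounded Noise and the Detection of Nonfunctional Relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the noise law of a nonparametric regression can be recovered, and how weak a dependence of that law on the covariates can be detected, when the noise is bounded but otherwise arbitrary. The mean is $s$-Hölder. The design is comparable to the uniform law on $K\le N^{M/(2s+M)}$ known, separated, congruent cubes in $\mathbb R^M$.

Up to logarithms, the minimax Wasserstein error for the law of additive noise is $N^{-s/M}+\sqrt{K/N}$. On a single cube, the rate $N^{-1/2}$ is attainable for $s>M/2$, even without a noise density, and is unattainable for $s<M/2$.

If the conditional noise law is $\beta$-Hölder with $\beta\le\min(s,1)$, nonadditivity can be detected at separation $N^{-s/M}+\sqrt{K/N}+N^{-2\beta/(4\beta+M)}$, up to logarithms. This is optimal up to logarithms for $K\ge2$, and for $K=1$ when the last term dominates. The procedures align neighbouring cells across each connected component. They use exhaustive search and serve to establish statistical limits.

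## 1 Introduction

A relationship between $X$ and $Y$ is purely functional if $Y=f(X)+E$ with $E$ independent of $X$. Any remaining influence of $X$ on the law of $E$ is nonfunctional, and heteroscedasticity is the simplest example. The coefficient $nCor_{|\Delta|}$ of [2] looks for such influence in the differences of neighbouring responses, with the aim of avoiding assumptions on the form of the relationship. This raises two questions. How much of the noise law do neighbouring responses reveal? How weak a nonfunctional relationship can any method detect?

For the variance, much is known. Minimax heteroscedasticity testing on a univariate grid is treated in [11]. Variance estimation under random design is treated in [17, 3, 4], where the rate $N^{-1/2}$ is attainable once $s\ge M/4$.

For the whole noise law, the classical results give root-$N$ limit theorems for the empirical distribution of residuals, assuming a smooth noise density [1, 13, 14]. Independence of noise and covariates has been tested with neighbour differences [5] and with debiased kernel statistics [19]. Without a smooth density, the direct bound for residuals is only the regression rate $N^{-s/(2s+M)}$. To our knowledge, the optimal rates in that setting were not known.

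Here we show that they depend on the number of connected components of the design. Noise can have fine structure whose position is almost invisible in any small neighbourhood. The same structure can nevertheless be followed from one neighbourhood to the next, throughout a component. For example, take a Lipschitz mean in one dimension. The minimax error for the noise law is of order $N^{-1/2}$ on an interval. It is $N^{-1/3}$, up to logarithms, on $N^{1/3}$ separated intervals of comparable total length.

Several ingredients are borrowed. Smoothed Fisher information is used for location estimation in [6], and our template is fitted by score matching [7]. Following a phase by continuity is the principle of phase unwrapping [9]. Modulated functions give the known counterexamples to reconstruction from higher-order correlations [10], and fragmented designs appear in the lower bounds of [17]. Wasserstein smoothness of conditional laws is used for testing in [15]. The quadratic statistic and the random-sign lower bound follow [8].

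Section 2 describes the model and the population mechanism. Section 3 constructs the estimator and the test, Section 4 gives lower bounds, and Section 5 concludes. All proofs are in the appendices.

## 2 The proposed method

### 2.1 Additive noise and nonfunctional relationships

We observe $N$ independent copies of $(X,Y)$, where

$$Y=f(X)+E,\qquad \mathbb E[E\mid X]=0 .$$

Let $P^x$ be the law of $E$ given $X=x$. For laws on the line, $W_1$ is the $L^1$ distance between distribution functions and $W_2\ge W_1$ is the $L^2$ distance between quantile functions.

**Definition 1.** *With $X'$ an independent copy of $X$, the nonfunctional dependence is*

$$\mathrm{NF}=\mathbb E\,W_1(P^X,P^{X'}).$$

*The relationship is additive if $\mathrm{NF}=0$, that is, if $E$ is independent of $X$. We then write $P$ for the law of $E$.*

In the model $E=g(X)\Theta$ of [2], with $g\ge0$ and $\Theta$ independent of $X$, we have $\mathrm{NF}=\mathbb E|\Theta|\;\mathbb E|g(X)-g(X')|$.

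Fix $M\ge1$, $s>0$, $0<\beta\le\min(s,1)$ and $B\ge1$, all known. We use the following assumptions.

- **(A1)** Let $1\le K\le N^{M/(2s+M)}$ and $\ell=1/(2\lceil K^{1/M}\rceil-1)$. A known set $S\subset[0,1]^M$ is the union of $K$ closed axis-parallel cubes of side $\ell$, at mutual sup-distance at least $\ell$. The law $\mu$ of $X$ has density between $1/B$ and $B$ with respect to the uniform law on $S$.
- **(A2)** The mean belongs to the Hölder ball $\mathcal H$ on $[0,1]^M$. That is, its derivatives of orders $0,\dots,d$, where $d=\lceil s\rceil-1$, are bounded by $B$, and those of order $d$ are $(s-d)$-Hölder with constant $B$.
- **(A3)** $|E|\le1$.
- **(A4)** $W_1(P^x,P^{x'})\le B\|x-x'\|^\beta$ for $x,x'\in S$.

We call the $K$ cubes *components*. Their total volume is at least $3^{-M}$, and $K=1$ gives $S=[0,1]^M$. Assumption (A4) is automatic for additive relationships. The noise may be discrete or singular, and may change with $N$.

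Put $L=\log N$ and

$$\varepsilon_N=N^{-s/M}L^2+\sqrt{\frac{K\log(2K)}{N}},\qquad \rho_N=N^{-2\beta/(4\beta+M)} .$$

Fix an error probability $\alpha\in(0,1/4)$. Constants $c,C>0$ depend only on $(M,s,\beta,B,\alpha)$. All statements are for $N$ larger than such a constant, and all $o(1)$ terms are uniform over the model.

### 2.2 The population sharpness

Let $\kappa(y)=e^{-y}/(1+e^{-y})^2$ be the logistic density and $\kappa_r=r^{-1}\kappa(\cdot/r)$. Write $F$ for the distribution function of $P$. Let $P_r=P*\kappa_r$ have density $p_r$ and distribution function $F_r$. The *sharpness* of $P$ at scale $r$ is

$$A(r)=r\Big(\int (p_r')^2/p_r\Big)^{1/2}.$$

**Lemma 1.** *For every law $P$ on $[-1,1]$ and every $r>0$:*

1. *$|rp_r'|\le p_r$ and $A(r)\le1$. If $r\le1$, then $A(r)\ge r/3$.*
2. *Both $A(2r)$ and $(2r)^2\big(\int (p_{2r}'')^2/p_{2r}\big)^{1/2}$ are at most $2A(r)$.*
3. *$W_2(P,P_r)\le2r$ and $W_2(P_r,P_{2r})\le16\,rA(r)$.*
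4. *$\int (F-F_r)^2/p_r\le3\,W_2(P,P_r)^2$.*

See Appendix A for the proof.

**Remark 1.** The method exploits a trade-off. If $rA(r)$ is small at all scales below $\sigma$, then blurring at scale $\sigma$ hardly changes $P$, so centred regression errors of that size are harmless. If $rA(r)$ is large at some scale, then shifts of size $r$ are visible in small samples. Local data may determine such a shift only up to an approximate period of the noise. Continuity removes this ambiguity within a component.

## 3 The alignment test for a sample

Split the data into five parts of size $n=\lfloor N/5\rfloor$.

### 3.1 Data alignment

Let $\delta=\varepsilon_N/L$ and $\eta=1/\log L$. Set $r_j=2^j\delta$ and $\theta_j=2^{-j}$, and let $\bar\jmath$ be the first $j\ge1$ with $r_j^2\ge12\delta$.

A *template* at scale $r$ is a function $\zeta$ that vanishes outside $[-3,3]$, is constant on the intervals $[i\eta r,(i+1)\eta r)$, $i\in\mathbb Z$, and takes values in $N^{-1}\mathbb Z\cap[-1,1]$. To it we attach

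$$\chi=\zeta*\kappa_r,\qquad \gamma=2r\chi'-\zeta^2*\kappa_r .$$

Let $\mathcal F_j$ be a smallest $\eta r_j$-net of $\mathcal H$ in the sup norm. It satisfies $\log|\mathcal F_j|\le C(\eta r_j)^{-M/s}$ [18, Theorem 2.7.1].

**Step 1 (scale and template).** For $j=1,\dots,\bar\jmath$, maximize the average of $\gamma(Y-g(X))$ on the first part, over $g\in\mathcal F_j$ and all templates at scale $r_j$. Stop at the first $j$ for which the maximum is at least $4\theta_j^2$, or at $\bar\jmath$ if there is none. Keep $r=r_j$ and the maximizing template. Put $\sigma=\max(r,\varepsilon_N)$.

**Step 2 (alignment).** Divide every component into the fewest congruent cubic cells $I$ of side $h\le(\eta r)^{1/s}$. Let $x_I$ be the centre of $I$ and $g_I$ the Taylor polynomial of degree $d$ of $g$ at $x_I$. Let $\mathbf u_I(x)$ be the vector of monomials of degree at most $d$ in $(x-x_I)/h$. Write $\widehat{\mathbb E}_I$ for the average over second-part observations in $I$. Choose $(\check f,\hat\lambda)$ to maximize

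$$\min_I\Big\{\widehat{\mathbb E}_I\,\gamma(Y-g_I(X))-\Big\|\widehat{\mathbb E}_I\big[\mathbf u_I(X)\big(\chi(Y-g_I(X))-\lambda\big)\big]\Big\|\Big\}\tag{1}$$

over $g\in\mathcal H+[-5,5]$ and $|\lambda|\le1$. Empty averages are zero.

**Step 3 (centring).** On each component, add to $\check f$ the average of $Y-\check f(X)$ over the third-part observations in that component. Call the result $\hat f$.

Finally, let $\hat P$ be the empirical law of the residuals $R=Y-\hat f(X)$ on the fourth part.

**Lemma 2.** *Assume (A1)–(A3) and additivity. With probability $1-o(1)$, the function $f-\check f$ varies by at most $\sigma$ on each component, and*

$$W_2(P,P_\sigma)+\sigma A(\sigma)\le C\varepsilon_N .\tag{2}$$

**Theorem 1.** *For every additive relationship satisfying (A1)–(A3),*

$$\mathbb P\big\{W_1(\hat P,P)\le C\varepsilon_N\big\}\ge1-\alpha .$$

*In particular, the error is of order $N^{-1/2}$ when $K$ is bounded and $s>M/2$.*

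See Appendices B and C for the proofs.

### 3.2 The test statistic

Divide the components into congruent cubic cells of side $b\asymp N^{-2/(4\beta+M)}$. This is possible because $\ell\ge N^{-1/(2s+M)}/3$ and $\beta\le s$. There are $J\asymp b^{-M}$ cells. For a function $\phi$, compute on the fifth part

$$U(\phi)=\Big[\frac{J}{n(n-1)}\sum_{i\ne i'}\mathbf 1\{X_i,X_{i'}\text{ share a cell}\}\,\phi(R_i)\phi(R_{i'})\Big]_+^{1/2}.$$

**Definition 2.** *Let $Q$ and $q$ be the distribution function and density of $\hat P*\kappa_\sigma$. Put*

$$\phi_y(t)=\mathbf 1\{t\le y\}-Q(y)+t\,q(y),\qquad \omega(t)=\min\{t,\|q'\|_1t^2\}.$$

*With $\mathrm{id}(t)=t$, the alignment statistic is*

$$T=\int U(\phi_y)\,dy+\omega\big(U(\mathrm{id})\big).$$

**Theorem 2.** *There are constants $C_1,C_2$ such that, under (A1)–(A4), the test that rejects when $T>C_1(\varepsilon_N+\rho_N)$ has the following properties.*

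1. *If the relationship is additive, it rejects with probability at most $\alpha$.*
2. *If $\mathrm{NF}\ge C_2(\varepsilon_N+\rho_N)$, it rejects with probability at least $1-\alpha$.*

See Appendix D for the proof.

**Remark 2.** (i) The term $t\,q(y)$ removes the first-order effect of a regression error, and $\omega$ bounds the remaining effect. (ii) The power guarantee does not require the alignment to succeed under the alternative. (iii) If $K$ is bounded and $s/M>2\beta/(4\beta+M)$, the separation is of order $\rho_N$. Section 4 shows that this cannot be improved even when $f$ is known.

## 4 Optimality studies

### 4.1 Two noise laws with nearly identical neighbour differences

Let $\varphi$ be the centred normal density with variance $v=1/(20L)$. For $1/N\le t\le1/(20L)$, let $P_+$ and $P_-$ have densities proportional to

$$\varphi(y)\big(1\pm\cos(y/t)\big)\mathbf 1\{|y|\le1\}.$$

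Both laws are symmetric, so both have mean zero.

**Lemma 3.** *We have $t/2\le W_1(P_+,P_-)\le5t$. Let $Y_i=Z+a_i+E_i$ for $1\le i\le m\le N$, where the $a_i$ are fixed, $Z$ is centred normal with variance $w^2$, and the $E_i$ are i.i.d. and independent of $Z$. If*

$$\frac mv+\frac1{w^2}\le\frac1{20Lt^2},\tag{3}$$

*then the laws of $(Y_1,\dots,Y_m)$ under $E_i\sim P_+$ and $E_i\sim P_-$ are within $CN^{-9}$ in total variation.*

**Corollary 1.** *Divide the sample, using only the covariates, into disjoint blocks of at most $k\le N$ points. Suppose an estimator uses the responses only through differences within blocks. Then for $f=0$ and some centred law $P$ on $[-1,1]$, its $W_1$ error is at least $c/(\sqrt k\,L)$ with probability at least $1/3$.*

Blocks of bounded size therefore give at best a logarithmic rate. The rate $N^{-1/2}$ requires blocks with at least of order $N/L^2$ points. This explains why Step 2 links all the cells of a component.

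### 4.2 Lower bounds for all procedures

Put

$$\underline\varepsilon_N=N^{-s/M}L^{-3/2}+\sqrt{K/N}\,L^{-1}.$$

**Theorem 3.** *Let $S$ be as in (A1) and let $X$ be uniform on $S$.*

1. *For every estimator of $P$, there is an additive relationship satisfying (A2)–(A3) under which its $W_1$ error is at least $c(\underline\varepsilon_N+N^{-1/2})$ with probability at least $1/3$.*
2. *Under (A2)–(A4), every test of additivity against $\mathrm{NF}\ge c\rho_N$ has worst-case error probabilities summing to at least $1/2$. This holds even if $f=0$ is known.*
3. *If $K\ge2$ and $f$ is unknown, the same conclusion holds against $\mathrm{NF}\ge c(\underline\varepsilon_N+\rho_N)$.*

See Appendix E for the proofs.

The table lists the resulting minimax exponents for $s=\beta=1$. An entry $a$ means the rate $N^{-a}$ up to logarithms.

| $M$ | Noise law, $K=1$ or $2$ | Detection, $K=2$ | Either problem, largest $K$ in (A1) |
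|---|---|---|---|
| 1 | $1/2$ | $2/5$ | $1/3$ |
| 3 | $1/3$ | $2/7$ | $1/5$ |
| 6 | $1/6$ | $1/6$ | $1/8$ |

## 5 Conclusions

Under (A1)–(A3), the minimax error for an arbitrary bounded additive noise law is $N^{-s/M}+\sqrt{K/N}$, up to logarithms. On a cube, the smoothness threshold for root-$N$ recovery of the whole law is $M/2$, twice the threshold for its variance. Under (A4) and for $K\ge2$, the same two terms are added to the known-mean rate for detecting nonfunctional relationships.

Several questions remain open. For $K=1$ and $s/M<2\beta/(4\beta+M)$, our bounds for testing do not match, although those for estimation do. We have not treated unbounded noise or $\beta>\min(s,1)$. We also do not know whether these rates can be attained in polynomial time.

## References

[1] M. G. Akritas and I. Van Keilegom. Non-parametric estimation of the residual distribution. *Scandinavian Journal of Statistics*, 28:549–567, 2001.

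[2] Anonymous. Absolute neighbour difference based correlation test for detecting heteroscedastic relationships. Submitted to NeurIPS, 2021.

[3] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[4] E. Dobriban, R. Mukherjee, J. M. Robins, and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

[5] J. H. J. Einmahl and I. Van Keilegom. Tests for independence in nonparametric regression. *Statistica Sinica*, 18:601–615, 2008.

[6] S. Gupta, J. C. H. Lee, E. Price, and P. Valiant. Finite-sample maximum likelihood estimation of location. In *NeurIPS*, 2022.

[7] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6:695–709, 2005.

[8] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

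[9] K. Itoh. Analysis of the phase unwrapping algorithm. *Applied Optics*, 21:2470, 1982.

[10] P. Jaming and M. N. Kolountzakis. Reconstruction of functions from their triple correlations. *New York Journal of Mathematics*, 9:149–164, 2003.

[11] S. Kotekal and S. Kundu. Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424, 2023.

[12] G. Loeper. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *Journal de Mathématiques Pures et Appliquées*, 86:68–79, 2006.

[13] U. U. Müller, A. Schick, and W. Wefelmeyer. Estimating the error distribution function in nonparametric regression with multivariate covariates. *Statistics & Probability Letters*, 79:957–964, 2009.

[14] N. Neumeyer and I. Van Keilegom. Estimating the error distribution in nonparametric multiple regression with applications to model testing. *Journal of Multivariate Analysis*, 101:1067–1078, 2010.

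[15] M. Neykov, L. Wasserman, I. Kim, and S. Balakrishnan. Nearly minimax optimal Wasserstein conditional independence testing. *Information and Inference*, 2024.

[16] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24:1489–1501, 2018.

[17] Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48:3589–3618, 2020.

[18] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] J. Wornbard, Z. Shen, D. Meunier, and A. Gretton. Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526, 2026.

## Appendix A. Proof of Lemma 1

**Part 1.** The logistic density satisfies $|\kappa'|\le\kappa$ and $|\kappa''|\le\kappa$. Hence $|rp_r'|\le p_r$, $A(r)\le1$, and

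$$p_r(y+u)\le e^{|u|/r}p_r(y).\tag{4}$$

For $r\le1$, the variance of $P_r$ is at most $1+\pi^2/3<9$. The Cramér–Rao inequality gives $A(r)\ge r/3$.

**Part 2.** The characteristic function of $\kappa$ is $\pi t/\sinh(\pi t)$. Therefore $\kappa_{2r}=\kappa_r*\nu_r$, where $\nu(y)=1/(2\pi\cosh(y/2))$ and $\nu_r=r^{-1}\nu(\cdot/r)$. Put $D=|p_r'|*\nu_r$. By Cauchy–Schwarz, $D^2\le p_{2r}\cdot\big(((p_r')^2/p_r)*\nu_r\big)$, so

$$\int D^2/p_{2r}\le A(r)^2/r^2.\tag{5}$$

We have $|p_{2r}'|\le D$. Since $|\nu'|\le\nu/2$, we also have $|p_{2r}''|\le D/(2r)$. Both claims follow.

**Part 3.** The obvious coupling gives $W_2(P,P_r)\le\pi r/\sqrt3$.

Let $\xi(y)=\int_{|y|}^\infty(z-|y|)\nu(z)\,dz$. Its distributional second derivative is $\nu$ minus the unit mass at zero. Also $0\le\xi\le8\nu$, because $\nu(z)\le2\nu(y)e^{-(z-|y|)/2}$ for $z\ge|y|$. With $\xi_r=r^{-1}\xi(\cdot/r)$, this gives

$$|F_{2r}-F_r|=r^2|p_r'*\xi_r|\le8r^2D.$$

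On the line, the comparison inequality of [16] states that $W_2^2\le4\int(H_1-H_2)^2/H_1'$ for distribution functions $H_1,H_2$, where $H_1$ has a positive density. Apply it with $H_1=F_{2r}$ and $H_2=F_r$, and use (5).

**Part 4.** This is a weighted one-dimensional version of a comparison in [12]. Since $(1+e^{|z|})^{-1}\le2\kappa(z)$, we have $|F-F_r|\le2rp_r$. Let $u$ lie between $F(y)$ and $F_r(y)$, and put $a=|u-F_r(y)|$. By (4),

$$|y-F_r^{-1}(u)|\ge r\log\Big(1+\frac a{rp_r(y)}\Big)\ge\frac a{3p_r(y)}.$$

The quantile formula for $W_2$ and Fubini's theorem give

$$W_2(P,P_r)^2=2\iint_{u\text{ between }F(y),\,F_r(y)}|y-F_r^{-1}(u)|\,du\,dy\ge\frac13\int\frac{(F-F_r)^2}{p_r}.\qquad\square$$

## Appendix B. Proof of Lemma 2

### B.1 Population identities

Fix $j$ and write $r=r_j$, $\theta=\theta_j$. For a template $\zeta$, define

$$\Psi(u)=\mathbb E\chi(E+u)=\int\zeta(y+u)p_r(y)\,dy,\qquad V(u)=\int\zeta(y+u)^2p_r(y)\,dy,$$

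and $G(u)=\mathbb E\gamma(E+u)$. With $\zeta^*=-rp_r'/p_r$,

$$G(u)=2r\Psi'(u)-V(u)=A(r)^2-\int\big(\zeta(y+u)-\zeta^*(y)\big)^2p_r(y)\,dy.\tag{6}$$

Consequently

$$G\le A(r)^2,\qquad V\le4A(r)^2-2G.\tag{7}$$

By Jensen's inequality and $|\kappa'|\le\kappa$, both $\chi^2$ and $\gamma^2/9$ are at most $\zeta^2*\kappa_r\le1$. Thus $\chi(E+u)$ and $\gamma(E+u)$ are bounded and have second moments at most $9V(u)$.

Call $j$ *regular* if $A(r_{j-1})\le4\theta_{j-1}$. The index $j=1$ is regular. For regular $j$, Lemma 1 gives

$$A(r)\le16\theta,\qquad r^2\Big(\int (p_r'')^2/p_r\Big)^{1/2}\le16\theta.\tag{8}$$

Cauchy–Schwarz then bounds $|r\Psi'|$ and $|r^2\Psi''|$ by $16\theta\sqrt V$. Also $|rV'|\le V$. Hence, for regular $j$ and $|z|\le r$,

$$V(u+z)\le3V(u),\qquad |G(u+z)-G(u)|+|\Psi(u+z)-\Psi(u)|\le C\frac{|z|}r\big(V(u)+\theta^2\big).\tag{9}$$

### B.2 Concentration

For $1\le j\le\bar\jmath$, we have $\delta\le r_j\le\sqrt{48\delta}\le N^{-c}$ and $\theta_j^2\ge\delta/48\gg1/N$. Moreover $\bar\jmath\le CL$. Put

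$$H_j=\big((\eta r_j)^{-1}+(\eta r_j)^{-M/s}+K\big)L.$$

We claim that, uniformly in $j$,

$$H_j/N=o(\eta^2\theta_j^2).\tag{10}$$

Indeed, $H_j/(N\theta_j^2)=H_jr_j^2/(N\delta^2)$ and $N\delta^2\ge cK/L^2$. The first and third terms of $H_j$ therefore contribute polynomially small amounts. So does the second if $M/s<2$. If $M/s\ge2$, the second contributes at most

$$\frac{\eta^{-M/s}L}{N\delta^{M/s}}\le\frac{\eta^{-M/s}}L=o(\eta^2),$$

because $\delta\ge N^{-s/M}L$. This proves (10).

There are at most $e^{CH_j}$ pairs $(g,\zeta)$ in Step 1. For such a pair, let $\hat G$ be the empirical criterion, $\bar G=\mathbb E\,G(f(X)-g(X))$, and $\bar V=\mathbb E\,V(f(X)-g(X))$. By Bernstein's inequality, with probability $1-o(1)$, simultaneously for all $j,g,\zeta$,

$$|\hat G-\bar G|\le C\Big(\sqrt{\bar VH_j/N}+H_j/N\Big)\le\eta(\bar V+\theta_j^2).\tag{11}$$

We work on this event. For regular $j$, (7), (8) and (11) imply

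$$\hat G\le(1-2\eta)\bar G+C\eta\theta^2.\tag{12}$$

### B.3 The selected scale

Let $j$ be regular. We have $|\zeta^*|\le1$ and $r(\zeta^*)'=-r^2p_r''/p_r+(\zeta^*)^2$. Thus (8) gives $\|r(\zeta^*)'\|_{L^2(p_r)}\le32\theta$.

On each grid interval meeting $[-2,2]$, replace $\zeta^*$ by its average, rounded to $N^{-1}\mathbb Z$. Set it to zero elsewhere. The mass of $p_r$ outside $[-2,2]$ is at most $2e^{-1/r}\le N^{-2}$. By (4) and the Poincaré inequality on each interval, the resulting template satisfies

$$\|\zeta-\zeta^*\|_{L^2(p_r)}\le C\eta\theta.$$

Pair it with a $g\in\mathcal F_j$ within $\eta r$ of $f$. By (6), (9) and (11), the maximum in Step 1 is at least $A(r)^2-C\eta\theta^2$.

If this maximum is below $4\theta^2$, then $A(r_j)<4\theta_j$, so $j+1$ is regular. This cannot occur at $\bar\jmath$, where $A(r)\ge r/3\ge4\theta$. By induction, the threshold is reached at a regular index $\hat\jmath$, and all earlier indices are regular. Lemma 1 gives

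$$W_2(P,P_{r_{\hat\jmath}})\le2\delta+16\sum_{j=0}^{\hat\jmath-1}r_jA(r_j)\le CL\delta,\qquad r_{\hat\jmath}A(r_{\hat\jmath})\le16\delta.$$

This proves (2) if $\sigma=r_{\hat\jmath}$. If $\sigma=\varepsilon_N$, then (2) follows directly from Lemma 1.

From now on, condition on the first part of the sample and use the selected $r,\theta,\zeta$. By (12),

$$G^*:=\sup_uG(u)\ge3\theta^2.$$

For $|u|>5$ we have $V(u)\le N^{-2}$ and hence $|G(u)|\le3/N$. So the supremum is attained at some $u^*\in[-5,5]$. By (7) and (8), $\Psi(u^*)^2\le V(u^*)\le C\theta^2$.

### B.4 Consequences of maximizing (1)

Write $\mathbb E_I$ for expectation given $X\in I$. We have $Lh^{-M}\le CH_{\hat\jmath}$. By (10) and Chernoff's bound, with probability $1-o(1)$ every cell contains at least $cNh^M$ observations.

In a given cell, the functions in (1) depend on a bounded parameter of fixed dimension, consisting of $\lambda$ and the coefficients of $g_I$. They are $N^C$-Lipschitz in this parameter, as is $\bar V_I=\mathbb E_IV(f-g_I)$. Apply Bernstein's inequality on a net of polynomial size, and use (10). With probability $1-o(1)$, for all $I,g,\lambda$:

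- the first average in (1) is within $\eta(\bar V_I+\theta^2)$ of $\bar G_I=\mathbb E_IG(f-g_I)$;
- the vector average is within $\eta(\bar V_I+\lambda^2+\theta^2)$ of $\mathbb E_I[\mathbf u_I(\Psi(f-g_I)-\lambda)]$.

In particular, (12) holds in every cell.

Take $g=f-u^*$ and $\lambda=\Psi(u^*)$. Then $f-g_I=u^*+O(\eta r)$ on $I$. By (9), the value of (1) at this pair is at least $G^*-C\eta\theta^2$.

Now consider the maximizer. In every cell its first average is at least $G^*-C\eta\theta^2$. By (12) and (7),

$$\bar G_I\ge G^*-C\eta\theta^2,\qquad \bar V_I\le C\theta^2.$$

By (12) again, its first average is at most $G^*+C\eta\theta^2$. So the norm in (1) is at most $C\eta\theta^2$.

The constant coordinate of $\mathbf u_I$ now gives $|\hat\lambda-\widehat{\mathbb E}_I\chi|\le C\eta\theta^2$. The deviation bound with $\lambda=0$, together with $\Psi^2\le V$, gives $|\widehat{\mathbb E}_I\chi|\le C\theta$. Thus $|\hat\lambda|\le C\theta$, and the vector average is within $C\eta\theta^2$ of its expectation.

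Let $e=f-\check f$. Its Taylor polynomial $e_I$ differs on $I$ by $O(\eta r)$ from both $e$ and $f-\check f_I$. By (9),

$$\mathbb E_IV(e_I)\le C\theta^2,\qquad \mathbb E_I[G^*-G(e_I)]\le C\eta\theta^2,\qquad \big\|\mathbb E_I[\mathbf u_I(\Psi(e_I)-\hat\lambda)]\big\|\le C\eta\theta^2.\tag{13}$$

### B.5 The error is nearly constant in each cell

Put $z=e_I-\mathbb E_Ie_I$ and $w=(\mathbb E_Iz^2)^{1/2}$. By (A1) and the equivalence of norms on polynomials of degree $d$, the quantities $\sup_I|z|$ and $h\sup_I\|\nabla z\|$ are at most $Cw$. So are the coefficients of $z$ in the basis $\mathbf u_I$. Since $\mathbb E_Iz=0$, (13) gives

$$|\mathbb E_I[z\Psi(e_I)]|\le C\eta\theta^2w.$$

By (6), we may write $\Psi=\Psi_1-\Psi_2$ with

$$2r\Psi_1'=G^*+V\ge3\theta^2,\qquad 2r\Psi_2'=G^*-G\ge0.$$

The lower bound on $\Psi_1'$ gives $\mathbb E_I[z\Psi_1(e_I)]\ge\theta^2w^2/r$. The $L^1$ Poincaré inequality on the cube $I$, together with (A1) and (13), gives

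$$|\mathbb E_I[z\Psi_2(e_I)]|\le Cwh\,\mathbb E_I\big[\Psi_2'(e_I)\|\nabla z\|\big]\le C\eta\theta^2w^2/r.$$

Hence $(1-C\eta)w^2/r\le C\eta w$, so $w\le C\eta r$.

### B.6 Connectedness

We now have $|e(x)-e_I(x')|\le C\eta r$ for all $x,x'\in I$. Apply (9) at $u=e_I(x')$, average over $x'$, and use (13). For every $x\in S$,

$$G(e(x))\ge2\theta^2,\qquad |\Psi(e(x))-\hat\lambda|\le C\eta\theta^2.$$

By (6), the first inequality implies $\Psi'(e(x))\ge\theta^2/r$.

Since $e$ is continuous, it maps each component onto an interval. On that interval $\Psi$ has slope at least $\theta^2/r$ and varies by at most $C\eta\theta^2$. The interval therefore has length at most $C\eta r\le\sigma$. $\square$

## Appendix C. Proof of Theorem 1

Work on the event of Lemma 2. With probability $1-o(1)$, each component contains at least $cN/K$ third-part observations. The residuals are bounded. By Hoeffding's inequality and a union bound, all $K$ averages in Step 3 are within $C\sqrt{K\log(2K)/N}$ of their expectations, except with probability $\alpha/4$.

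From here on, let $e=f-\hat f$, and take sup norms over $S$. Since $\sigma\ge\varepsilon_N$,

$$\|e\|_\infty\le C\sigma,\qquad |\mathbb E\,e(X)|\le C\varepsilon_N.\tag{14}$$

Cauchy–Schwarz gives $\sigma\|p_\sigma'\|_1\le A(\sigma)$. By Taylor's formula and (2),

$$\int\sup_{|u|\le\|e\|_\infty}\big|F_\sigma(y-u)-F_\sigma(y)+up_\sigma(y)\big|\,dy\le2\|e\|_\infty^2\|p_\sigma'\|_1\le C\varepsilon_N.\tag{15}$$

A fresh residual has distribution function $\bar F(y)=\mathbb EF(y-e(X))$. Replacing $F$ by $F_\sigma$ and using (2), (14) and (15),

$$\|\bar F-F\|_1\le2W_1(P,P_\sigma)+|\mathbb Ee(X)|+C\varepsilon_N\le C\varepsilon_N.$$

The expected $L^1$ distance between $\bar F$ and its empirical version is at most $n^{-1/2}\int\sqrt{\bar F(1-\bar F)}\le CN^{-1/2}$. Markov's inequality completes the proof. $\square$

## Appendix D. Proof of Theorem 2

Condition on the first four parts. In this appendix, $I$ ranges over the $J$ cells of Section 3.2, so $1/(BJ)\le\mu(I)\le B/J$. Define

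$$[\phi]^2=J\sum_I\mu(I)^2\big(\mathbb E_I\phi(R)\big)^2,\qquad \tau=\int[\phi_y]\,dy+\omega([\mathrm{id}]).$$

**Sampling error.** The U-statistic inside $U(\phi)$ has mean $[\phi]^2$. Its first Hoeffding projection has variance at most $B\|\phi\|_\infty^2[\phi]^2$, and its kernel has second moment at most $BJ\|\phi\|_\infty^4$. Here the sup norm is over the bounded range of $R$. Its variance is therefore at most

$$C\big(\|\phi\|_\infty^2[\phi]^2/N+\|\phi\|_\infty^4J/N^2\big).$$

Use $|\sqrt{x_+}-a|\le\min\{|x-a^2|/a,\ |x-a^2|^{1/2}\}$, according as $[\phi]$ is above or below $\|\phi\|_\infty\rho_N$. Since $J^{1/4}N^{-1/2}\asymp\rho_N$, this gives

$$\mathbb E\big|U(\phi)-[\phi]\big|\le C\|\phi\|_\infty\rho_N.$$

The law $\hat P$ has bounded support and $\sigma\le1$, so $\int\|\phi_y\|_\infty\,dy\le C$. The function $\omega$ is 2-Lipschitz. Hence, whether or not the relationship is additive,

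$$\mathbb P\{|T-\tau|>C\rho_N\}\le\alpha/2.\tag{16}$$

**Level.** By Appendix C with $\alpha/2$ in place of $\alpha$, we may assume (2), (14), (15) and $W_1(\hat P,P)\le C\varepsilon_N$. Writing $e=e(X)$,

$$\begin{aligned}\mathbb E[\phi_y(R)\mid X]={}&(F-F_\sigma)(y-e)+\big\{F_\sigma(y-e)-F_\sigma(y)+e\,p_\sigma(y)\big\}\\&+(F_\sigma-Q)(y)+e\,(q-p_\sigma)(y).\end{aligned}$$

By Jensen's inequality, $[\phi_y]$ is at most $\sqrt B$ times the $L^2(\mu)$ norm of this expression. We bound the integral in $y$ of the norm of each term.

For the first term, Cauchy–Schwarz, (4), (14) and Lemma 1 give the bound

$$\Big(\mathbb E\int\frac{(F-F_\sigma)^2(y-e)}{p_\sigma(y)}\,dy\Big)^{1/2}\le C\Big(\int\frac{(F-F_\sigma)^2}{p_\sigma}\Big)^{1/2}\le C\varepsilon_N.$$

The second term is covered by (15). For the last two, $|\kappa'|\le\kappa$ and $|\kappa''|\le\kappa$ imply

$$\max\big\{\|Q-F_\sigma\|_1,\ \sigma\|q-p_\sigma\|_1,\ \sigma^2\|q'-p_\sigma'\|_1\big\}\le W_1(\hat P,P).$$

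They therefore contribute at most $C\varepsilon_N$. The same inequality gives $\omega([\mathrm{id}])\le C\sigma^2\|q'\|_1\le C\varepsilon_N$. Thus $\tau\le C\varepsilon_N$, and (16) proves the first claim for large $C_1$.

**Power.** For all data, $\hat f$ equals a member of $\mathcal H$ plus a constant on each component. Since $\beta\le\min(s,1)$, the function $e$ varies by at most $Cb^\beta\le C\rho_N$ on each cell.

Let $a_I=\mathbb E_IR=\mathbb E_Ie$, and let $F^I$ be the distribution function of $R$ given $X\in I$. By (A4), for $x\in I$,

$$\begin{aligned}W_1(P^x,\hat P*\kappa_\sigma)&\le C\rho_N+\|F^I-Q(\cdot-a_I)\|_1\\&\le C\rho_N+\int|\mathbb E_I\phi_y(R)|\,dy+\min\big\{2|a_I|,\tfrac12\|q'\|_1a_I^2\big\}.\end{aligned}$$

Average over $x$, using $\sum_I\mu(I)|\mathbb E_I\phi(R)|\le[\phi]$ and $\sum_I\mu(I)a_I^2\le B[\mathrm{id}]^2$. The triangle inequality gives

$$\mathrm{NF}\le2\,\mathbb EW_1(P^X,\hat P*\kappa_\sigma)\le C(\rho_N+\tau).$$

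Together with (16), this proves the second claim for large $C_2$. $\square$

## Appendix E. Proofs of the lower bounds

### E.1 Lemma 3

Let $g_\pm(y)=\varphi(y)(1\pm\cos(y/t))$. Their integrals are $1\pm e^{-v/(2t^2)}=1+O(N^{-10})$, and $\int_{|y|>1}(1+|y|)\varphi=O(N^{-10})$. So replacing $P_\pm$ by $g_\pm$ costs $O(N^{-10})$ in $L^1$ with weight $1+|y|$. For a product of at most $N$ factors, it costs $O(N^{-9})$ in $L^1$.

Integrating the 1-Lipschitz function $t\cos(y/t)$ against $g_+-g_-$ gives at least $t$. Conversely, if $\psi$ is 1-Lipschitz and $\psi(0)=0$, integration by parts gives

$$\Big|\int\psi\,(g_+-g_-)\Big|\le2t\int|(\psi\varphi)'|\le4t.$$

Kantorovich duality yields the bounds on $W_1(P_+,P_-)$.

With $g_\pm$ in place of $P_\pm$, the joint density at $y=(y_1,\dots,y_m)$ is $\int\Gamma_y(z)\Pi_{y,\pm}(z)\,dz$. Here $\Gamma_y(z)$ is the density of $Z$ multiplied by $\prod_i\varphi(y_i-a_i-z)$, and

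$$\Pi_{y,\pm}(z)=\prod_i\Big(1\pm\cos\frac{y_i-a_i-z}t\Big).$$

As a function of $z$, $\Gamma_y$ is a multiple of a normal density with variance $(m/v+w^{-2})^{-1}\ge20Lt^2$. By Poisson summation, its periodization with period $2\pi t$ is constant up to a factor $1+O(N^{-10})$, uniformly in $y$.

The functions $\Pi_{y,\pm}$ are nonnegative and have period $2\pi t$. They are translates of each other by $\pi t$, so they have the same mean over a period. The two joint densities therefore agree up to a factor $1+O(N^{-10})$. $\square$

### E.2 Corollary 1

Add an independent standard normal variable to each block, common to all its responses. This does not change the estimator. With $t=1/(21\sqrt k\,L)$, condition (3) holds in every block. So the laws of the estimator under $P_+$ and $P_-$ are within $CN^{-8}$ in total variation. Since $W_1(P_+,P_-)\ge t/2$, its error is at least $t/4$ with probability at least $1/2-o(1)$ under one of them. $\square$

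### E.3 Theorem 3

It suffices to prove each term of each bound separately.

Assign a sign to each component, and use the noise law $P_+$ or $P_-$ there accordingly. We give two priors on $f$. Under either prior, any two sign assignments will produce data laws within $o(1)$ in total variation.

**The term $\sqrt{K/N}/L$.** Let $f=\sum_{i=1}^KZ_i\psi_i$. The $\psi_i$ are translates of a fixed smooth bump rescaled by $\ell$, have disjoint supports, and equal one on the respective components. The $Z_i$ are independent centred normals with standard deviation $w=c\ell^s/\sqrt L$. For small $c$, we have $f\in\mathcal H$ with probability $1-o(1)$.

With probability $1-o(1)$, every component contains $m\le2N/K$ points. By (A1),

$$m/v+w^{-2}\le CL\big(N/K+K^{2s/M}\big)\le CLN/K.$$

Thus (3) holds with $t=c\sqrt{K/N}/L$. Given the covariates, the components are independent, and Lemma 3 applies to each.

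**The term $N^{-s/M}L^{-3/2}$.** We may assume $s\le M/2$, since otherwise the previous term is larger. Let $h=c_0N^{-1/M}$. Choose a smooth $\psi$ supported in $[-1,1]^M$ whose integer translates sum to one, and put

$$f(x)=\sum_{i\in\mathbb Z^M}Z_i\,\psi(x/h-i).$$

The $Z_i$ are independent centred normals with standard deviation $w_0=ch^s/\sqrt L$. Only $O(N)$ of them affect $[0,1]^M$. So again $f\in\mathcal H$ with probability $1-o(1)$ for small $c$.

Link two sample points if their sup-distance is at most $2h$. By counting spanning trees, the probability that some $m$ points form a connected set is at most

$$\binom Nm m^{m-2}(Ch^M)^{m-1}\le eN\,(eCc_0^M)^{m-1}.$$

For small $c_0$, all clusters therefore have at most $L$ points with probability $1-o(1)$. Each cluster lies in one component, since $2h<\ell$.

Say that $x$ uses $Z_i$ if $\|x/h-i\|_\infty\le1$. Different clusters use disjoint sets of coefficients. A cluster of $m$ points uses $m'\le3^Mm$ coefficients. Their average is normal with variance $w^2=w_0^2/m'$ and is independent of their deviations from it. Because the translates of $\psi$ sum to one, this average enters every response in the cluster with coefficient one.

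Condition on the covariates and on these deviations. The clusters are then independent and have the form in Lemma 3, with $m/v+w^{-2}\le CL^2h^{-2s}$. So (3) holds with $t=cN^{-s/M}L^{-3/2}$.

**Conclusion for these two terms.** Summing over at most $N$ groups gives total variation $o(1)$. Conditioning the prior on $f\in\mathcal H$ changes this by $o(1)$.

For estimation, compare the all-plus and all-minus assignments. Both are additive, and their noise laws are at least $t/2$ apart.

For testing with $K\ge2$, compare the all-plus assignment with one that has $\lfloor K/2\rfloor$ minus signs. The latter has

$$\mathrm{NF}\ge\tfrac49W_1(P_+,P_-)\ge2t/9.$$

It satisfies (A4), because the components are at least $\ell$ apart, $5t=o(\ell^s)$ and $\beta\le s$.

**The terms $\rho_N$ and $N^{-1/2}$.** Let $f=0$ and

$$P^x\{-1\}=P^x\{1\}=\frac{1+a(x)}4,\qquad P^x\{0\}=\frac{1-a(x)}2.$$

Then $W_1(P^x,P^{x'})=|a(x)-a(x')|/2$. Relative to $a=0$, the sample likelihood ratios of $a$ and $a'$ have inner product $(1+\mathbb E[a(X)a'(X)])^N$.

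For estimation, take $a\equiv cN^{-1/2}$. The chi-square divergence from $a=0$ is at most $e^{c^2}-1$. For small $c$, this gives the term $N^{-1/2}$.

For testing, take $a=c\rho_N\sum_I\xi_I\psi_I$ over the $J$ cells of Section 3.2. The $\xi_I$ are independent uniform signs. Each $\psi_I$ is a rescaled copy, supported in $I$, of a fixed nonzero Lipschitz function with integral zero. For small $c$, (A4) holds. Since $\mathbb Ea(X)=0$, Jensen's inequality gives

$$\mathrm{NF}\ge\tfrac12\mathbb E|a(X)|\ge c'\rho_N.$$

The second moment of the mixture likelihood ratio is at most

$$\cosh\big(Cc^2N\rho_N^2/J\big)^J\le\exp\big(Cc^4N^2\rho_N^4/J\big)\le e^{Cc^4}.$$

For small $c$, the mixture is within $1/2$ of the additive law $a=0$ in total variation. The two error probabilities of any test therefore sum to at least $1/2$. $\square$
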